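\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\Pb}{\mathbf{Pr}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Eb}{\mathbf{E}}

\begin{document}

\title{On the Linear Coefficient in the Dvoretzky--Kiefer--Wolfowitz Bound for Random Variables with Finitely Many Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform distance $D_n$ between the empirical and the true distribution functions of $n$ independent, identically distributed observations satisfies $\Pb(D_n>\varepsilon)\le\alpha\exp\{-2n\varepsilon^2\}$. For continuous laws the best coefficient is $\alpha=2$ (Massart), and in Bernoulli's classical two-point problem it is $\alpha=1$ (Nikulin). We ask how the best coefficient depends on the number $d\ge2$ of possible values. Two answers are obtained: 1) if $\varepsilon$ and all the probabilities are multiples of $1/n$, then $\alpha=1$ is valid precisely for $d\le3$; 2) with or without this arithmetic condition, the best coefficient is smaller than $2$, and its distance from $2$ lies between two absolute constant multiples of $(\log d)^{1/4}/\sqrt d$. For $d$ equally likely values the distance has the larger order $\sqrt{(\log d)/d}$.
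\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X,X_1,X_2,\ldots$ be independent random variables with a common distribution function $F$. Let $F_n$ be the empirical distribution function of $X_1,\ldots,X_n$, and put $D_n=\sup_y|F_n(y)-F(y)|$. Our subject is the linear coefficient $\alpha$ in the bound
\begin{equation}\label{eq:dkw}
\Pb(D_n>\varepsilon)\le\alpha\exp\{-2n\varepsilon^2\}.
\end{equation}

For a Bernoulli variable, $D_n$ is the deviation of the frequency from the probability $p$, and Hoeffding \cite{Hoe} proved (\ref{eq:dkw}) with $\alpha=2$. Dvoretzky, Kiefer and Wolfowitz \cite{DKW} showed that one finite $\alpha$ serves for all $F$. Massart \cite{Mas} obtained $\alpha=2$, which is optimal for continuous $F$.

Nikulin \cite{Nik} found that $\alpha=1$ suffices in Bernoulli's original setting, where $p=r/(r+s)$, $\varepsilon=1/(r+s)$ and $r+s$ divides $n$. For arbitrary integers $np$ and $n\varepsilon$ he kept $\alpha=1$ at the price of dividing the exponent by $1+\varepsilon^2$. He also named the uniform metric as a possible field for his method. Since the coefficient must rise from $1$ to $2$ on the way from two values to a continuum, two questions appear. How many values can be allowed before it leaves $1$? How fast does it then approach $2$?

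We speak of the \emph{lattice case} if $\varepsilon>0$ and the probabilities of all values of $X$ are multiples of $1/n$. For $d\ge2$, let $\alpha_d$ be the smallest coefficient for which (\ref{eq:dkw}) holds in the lattice case, for all $n$ and all $X$ with at most $d$ values. Without any arithmetic condition, put
$$a_d(x):=\sup_{n,\,F}\;e^{2x^2}\,\Pb(\sqrt n\,D_n\ge x),\qquad
\bar\alpha_d:=\sup_{x>0}a_d(x),$$
where again $X$ has at most $d$ values. Clearly, $\alpha_d\le\bar\alpha_d\le2$. We prove that
\begin{equation}\label{eq:summary}
\alpha_2=\alpha_3=1<\alpha_4,\qquad
2-\alpha_d\asymp2-\bar\alpha_d\asymp\frac{(\log d)^{1/4}}{\sqrt d}.
\end{equation}
Here $A\asymp B$ means $cB\le A\le CB$. Throughout, $c$ and $C$ are positive absolute constants which may change from line to line.

It is classical that Kolmogorov's test is conservative for discrete laws \cite{Noe}, and the limit distribution for a fixed discrete law is given in \cite{WA}. Recent refinements of (\ref{eq:dkw}) concern a part of the range of $F$, or take the local variance into account \cite{Mai,BM,BV,Ree}. A union bound over the atoms, combined with the binomial inequality of Zubkov and Serov \cite{ZS}, gives $\alpha_2=1$. It also improves Massart's coefficient when $\varepsilon\sqrt n$ exceeds a constant multiple of $d$. The deviations which determine the rate in (\ref{eq:summary}) are much smaller, with $\varepsilon\sqrt n$ of order $\sqrt{\log d}$. We do not know of an earlier result giving, for every $d$, a coefficient below $2$ which is valid for all $n$ and $\varepsilon$.

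Section~\ref{sec:lemmas} contains the tools. The likelihood ratio in the main lemma is the martingale from Reeve's proof \cite{Ree} of Massart's inequality. We retain two terms which a maximal inequality discards: the overshoot and the curvature of the boundary. The treatment of overshoots by a change of measure is standard in sequential analysis \cite{Sie}. The order $d^{-1/2}$ is familiar from the approximation of a Brownian maximum by $d$ observations \cite{Rit,AGP}.

Section~\ref{sec:three} proves the first part of (\ref{eq:summary}). Section~\ref{sec:general} gives upper bounds for any number of values and any sample size. Section~\ref{sec:asym} constructs distributions which match these bounds and completes the proof of (\ref{eq:summary}). It also shows that equally likely values are not the worst case for large $d$.

\section{Main lemmas and definitions}\label{sec:lemmas}

Let $\Phi$ be the standard normal distribution function. For $0<t<t+\varepsilon<1$ consider the binary relative entropy
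\begin{align}
H(t+\varepsilon,t)&=(t+\varepsilon)\log\frac{t+\varepsilon}{t}
+(1-t-\varepsilon)\log\frac{1-t-\varepsilon}{1-t}\notag\\
&=\int_t^{t+\varepsilon}\frac{t+\varepsilon-u}{u(1-u)}\,du
\ \ge\ 2\varepsilon^2+\frac49\varepsilon^4.\label{eq:pinsker}
\end{align}
This known refinement of Pinsker's inequality holds because $1/(u(1-u))\ge4+16(u-\frac12)^2$, and the triangular density proportional to $t+\varepsilon-u$ has variance $\varepsilon^2/18$.

\begin{lemma}\label{lm:binom}
Let $\xi$ be binomial with mean $\mu$ and at most $\nu$ trials, where $\nu>0$. For integers $i\le\mu\le j$,
$$\Pb(\xi>j)\le1-\Phi\Big(\frac{2(j-\mu)}{\sqrt\nu}\Big),\qquad
\Pb(\xi<i)\le1-\Phi\Big(\frac{2(\mu-i)}{\sqrt\nu}\Big).$$
\end{lemma}
\textit{Proof:}
Let there be $l$ trials with success probability $q$. The first bound is trivial unless $0<q<1$ and $1\le j<l$. In that case the theorem of Zubkov and Serov \cite{ZS} states, for $j\ge lq$, that
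$$\Pb(\xi\le j)\ge\Phi\big(\sqrt{2lH(j/l,q)}\big).$$
Apply (\ref{eq:pinsker}). The second bound is the first one for $l-\xi$.
$\blacksquare$

\medskip
Let $U_1,\ldots,U_n$ be independent and uniform on $[0,1]$, and let $N(t)=\#\{i:U_i\le t\}$. If $X$ has at most $d$ values, then the set $T_F=F(\mathbb R)\cap(0,1)$ has at most $d-1$ points, and $nD_n$ is distributed as
$$\max_{t\in T_F}|N(t)-nt|.$$

Fix $0<\varepsilon<1$. For a finite set $T\subset(0,1)$ define
$$Y(t):=N(t)-n(t+\varepsilon),\qquad \tau_T:=\max\{t\in T:Y(t)\ge0\},$$
with $\tau_T=0$ if there is no such point. Note that $\tau_T\le1-\varepsilon$.

The function $I(t)=H(t+\varepsilon,t)$ tends to infinity as $t\downarrow0$, and its derivative tends to $+\infty$ as $t\uparrow1-\varepsilon$. Hence it attains its minimum at an interior point, which is denoted from now on by $p$. By the integral in (\ref{eq:pinsker}), $I(t)=\varepsilon^2/(2u(1-u))$ for some $u\in[t,t+\varepsilon]$. Comparison of $t=p$ with $t=(1-\varepsilon)/2$ gives
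\begin{equation}\label{eq:p}
|p-\tfrac12|\le\tfrac32\varepsilon.
\end{equation}
Put $\lambda:=\varepsilon/(1-p-\varepsilon)>\varepsilon$. Let $\Qb$ be the probability under which $U_1,\ldots,U_n$ are independent and uniform on $[-\lambda,1]$.

\begin{lemma}\label{lm:main}
For every finite $T\subset(0,1)$, with $\tau=\tau_T$,
\begin{equation}\label{eq:main}
e^{2n\varepsilon^2}\,\Pb(\tau>0)\le e^{-4n\varepsilon^4/9}\,
\Eb_{\Qb}\Big[\exp\Big\{-\frac{n\varepsilon^3}{3}(\tau-p)^2-\varepsilon Y(\tau)\Big\};\ \tau>0\Big].
\end{equation}
\end{lemma}
\textit{Proof:}
The event $\{\tau=t\}$, $t\in T$, is determined by $(N(s))_{t\le s\le1}$. On the corresponding $\sigma$-field,
$$\frac{d\Pb}{d\Qb}=(1+\lambda)^n\Big(1+\frac\lambda t\Big)^{-N(t)}
=\exp\{-n\psi(t)-\theta(t)Y(t)\},$$
where
$$\theta(t)=\log(1+\lambda/t),\qquad \psi(t)=(t+\varepsilon)\theta(t)-\log(1+\lambda).$$
Let $0<t\le1-\varepsilon$. Then $\theta(t)\ge-\log(1-\varepsilon)\ge\varepsilon$.

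The choice of $\lambda$ gives $(p+\lambda)/(1+\lambda)=p+\varepsilon$, and direct substitution yields
$$\psi(p)=I(p),\qquad \psi'(p)=\theta(p)-\frac{\varepsilon}{p(1-p)}=I'(p)=0.$$
In terms of $v=1/(t+\varepsilon)$ we have
$$\psi+\log(1+\lambda)=\int_0^1\Big(\frac{\lambda-\varepsilon}{1+(\lambda-\varepsilon)vs}
+\frac{\varepsilon}{1-\varepsilon vs}\Big)\,ds.$$
The second derivative with respect to $v$ is at least $\int_0^12\varepsilon^3s^2\,ds=2\varepsilon^3/3$. Since $|v(t)-v(p)|\ge|t-p|$, it follows that
$$\psi(t)\ge I(p)+\frac{\varepsilon^3}{3}(t-p)^2.$$
Use (\ref{eq:pinsker}) and sum over $t\in T$.
$\blacksquare$

\medskip
One finite set represents the whole interval. Put
$$\Lambda:=\{j/n-\varepsilon:\ j\in\mathbb Z,\ n\varepsilon<j\le n\},\qquad \sigma:=\tau_\Lambda.$$
If $Y(t)\ge0$ at some $t\in(0,1)$, then the point $t'=N(t)/n-\varepsilon\ge t$ belongs to $\Lambda$, and $Y(t')\ge0$. Thus, whenever $Y$ is nonnegative somewhere in $(0,1)$, the last such point is $\sigma$, and $Y(\sigma)=0$.

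We use the ballot theorem \cite{Tak} in the following form. Let $l\le nL$ points be independent and uniform on $(0,L]$. The probability that every interval $(0,s]$, $0<s\le L$, contains fewer than $ns$ of them equals $1-l/(nL)$. Applied to the $n-j$ points above $t=j/n-\varepsilon\in\Lambda$, it gives
\begin{equation}\label{eq:ballot}
\Qb(\sigma=t)=\frac{\varepsilon}{1-t}\,\Qb(N(t)=j).
\end{equation}

\section{Three-point problem}\label{sec:three}

\begin{theorem}\label{th:three}
Suppose that $X$ has at most three values, whose probabilities are multiples of $1/n$, and that $\varepsilon=k/n$ with a natural number $k$. Then
$$\Pb(D_n>\varepsilon)<\exp\{-2n\varepsilon^2\}.$$
\end{theorem}
\textit{Proof:}
Put $z=2k/\sqrt n$, so that the right side is $e^{-z^2/2}$. Recall that $e^{z^2/2}(1-\Phi(z))$ is strictly decreasing. If $X$ has at most two values, Lemma~\ref{lm:binom} gives the bound $2(1-\Phi(z))<e^{-z^2/2}$.

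Now let the three values, in increasing order, have probabilities $m_1/n$, $m_2/n$, $m_3/n$, with all $m_i\ge1$. By symmetry, assume $m_3\le m_1$. Write $m_1+V$ and $m_3+V'$ for the numbers of occurrences of the smallest and of the largest value. Then $nD_n=\max\{|V|,|V'|\}$.

By Lemma~\ref{lm:binom}, $\Pb(D_n>\varepsilon)\le4(1-\Phi(z))$. This settles the case $z\ge1.1$, because
$$4(1-\Phi(1.1))<0.543<0.546<e^{-0.605}.$$

Let $z<1.1$, and put $\rho=m_3/(m_2+m_3)$. Given $V=i$, where $|i|\le k$, the variable $m_3+V'$ is binomial with mean $m_3-\rho i$. Its number of trials is at most $\nu=\min\{n,\,n-m_1+k\}$. Take any numbers $\rho_0\in[\rho,1]$ and $0<\kappa\le\sqrt{n/\nu}$, and define
$$g(u)=\Phi\big(\kappa z(1+\rho_0u)\big)+\Phi\big(\kappa z(1-\rho_0u)\big)-1,\qquad |u|\le1.$$
This function is even and concave. It decreases with $\rho_0|u|$ and increases with $\kappa$. Hence Lemma~\ref{lm:binom} gives
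$$\Pb(|V'|\le k\mid V=i)\ge g(i/k).$$

The distribution of $V$ is unimodal with mode $0$. Therefore both $\Pb(V=i)+\Pb(V=-i)$ and $g(i/k)$ are nonincreasing in $|i|$. By Chebyshev's sum inequality and Lemma~\ref{lm:binom},
$$\Pb(D_n\le\varepsilon)\ge\Pb(|V|\le k)\,\bar g_k\ge(2\Phi(z)-1)\,\bar g_k,
\qquad \bar g_k:=\frac1{2k+1}\sum_{i=-k}^kg(i/k).$$
The mean of a concave function over $l+1$ equally spaced points, including the ends of the interval, is nondecreasing in $l$. To see this, apply concavity to
$$\frac j{l+1}=\frac j{l+1}\cdot\frac{j-1}l+\Big(1-\frac j{l+1}\Big)\frac jl$$
and sum over $j=0,\ldots,l+1$. Consequently, for every natural $k_0\le k$,
\begin{equation}\label{eq:G}
\Pb(D_n\le\varepsilon)\ge G(z):=(2\Phi(z)-1)\,\bar g_{k_0}.
\end{equation}

Keep $\rho_0,\kappa,k_0$ fixed. Then $G(z)$ is the average of the standard Gaussian measures of the rectangles
$$z\cdot\big([-1,1]\times[-\kappa(1-\rho_0i/k_0),\ \kappa(1+\rho_0i/k_0)]\big),\qquad|i|\le k_0,$$
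all of which contain the origin. In polar coordinates, $1-G(z)=\Eb e^{-z^2\zeta/2}$, where $\zeta$ is a bounded nonnegative random variable whose law does not depend on $z$. Thus $e^{z^2/2}(1-G(z))$ is a convex function of $z^2$, and it equals $1$ at zero. It follows that the required inequality
$$G(z)>1-e^{-z^2/2}$$
holds for all $0<z\le z_0$ as soon as it holds at $z_0$.

There are three cases.

1) If $\rho\le3/4$, take $\rho_0=3/4$, $\kappa=k_0=1$ and $z_0=1.1$.

2) If $\rho>3/4$ and $k\ge2$, then $n-m_1<4m_3/3\le4m_1/3$, so that $n-m_1<4n/7$. The condition $z<1.1$ gives $n>3.3k^2$, and hence $n\ge7k$ (for $k=2$ because $n$ is an integer). Therefore $\nu\le5n/7$. Take $\rho_0=1$, $\kappa=13/11<\sqrt{7/5}$, $k_0=2$ and $z_0=1.1$.

3) If $\rho>3/4$ and $k=1$, then $m_1\ge m_3>3m_2\ge3$. Hence $n\ge9$ and $z\le2/3$. Take $\rho_0=\kappa=k_0=1$ and $z_0=0.7$.

Table~\ref{tb:cases} shows that the inequality at $z_0$ is true in each case.
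$\blacksquare$

\begin{table}[ht]
\caption{The three comparisons in the proof of Theorem~\ref{th:three}, rounded to four decimal places.}
\label{tb:cases}
\begin{center}\small
\begin{tabular}{cccccccc}
\hline\noalign{\smallskip}
Case & $z_0$ & $2\Phi(z_0)-1$ & $g(0)$ & $g(1/2)$ & $g(1)$ & $G(z_0)$ & $1-e^{-z_0^2/2}$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
1 & 1.1 & 0.7287 & 0.7287 & -- & 0.5812 & 0.4593 & 0.4539\\
2 & 1.1 & 0.7287 & 0.8064 & 0.7166 & 0.4953 & 0.4707 & 0.4539\\
3 & 0.7 & 0.5161 & 0.5161 & -- & 0.4192 & 0.2330 & 0.2173\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{remark}
Neither arithmetic condition can be dropped. For one toss of a fair coin $D_1=1/2$, so that $\bar\alpha_2\ge\sqrt e$. For $n=2$, $k=1$ and the probabilities $\frac12-\eta,\,2\eta,\,\frac12-\eta$, we have $\Pb(D_2>\frac12)\to\frac12>e^{-1}$ as $\eta\downarrow0$.
\end{remark}

\subsection{Optimal number of values}

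Let $B$ be a standard Brownian bridge, and let $T\subset(0,1)$ have at most $d-1$ points. Round these points down to multiples of $1/n$, take $\varepsilon=\lceil x\sqrt n\rceil/n$, and let $n\to\infty$. The multivariate central limit theorem gives, for every $x>0$,
\begin{equation}\label{eq:clt}
\min\{\alpha_d,\,a_d(x)\}\ge e^{2x^2}\,\Pb\big(\max_{t\in T}|B(t)|>x\big).
\end{equation}

\begin{corollary}\label{cor:four}
We have $\alpha_2=\alpha_3=1$, and $\alpha_d>1.01$ for all $d\ge4$.
\end{corollary}
\textit{Proof:}
Letting $x\to0$ in (\ref{eq:clt}) gives $\alpha_d\ge1$, so the first statement follows from Theorem~\ref{th:three}. The vector $(B(\frac14),B(\frac12),B(\frac34))$ has covariance determinant $4^{-4}$, and its density is at most $16(2\pi)^{-3/2}$. Hence $\alpha_d\ge e^{2x^2}(1-8.2x^3)$ for $d\ge4$. Take $x=1/6$.
$\blacksquare$

\section{General discrete case}\label{sec:general}

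In this section there are no arithmetic conditions, and $x=\varepsilon\sqrt n$.

\subsection{One-sided inequalities}

The two terms inside the expectation in (\ref{eq:main}) have different roles. If the gaps of $T$ contain many observations, the overshoot $Y(\tau)$ is large. Otherwise the overshoot may vanish, and we use the curvature term.

\begin{theorem}\label{th:one}
Suppose that $x\ge1/2$. Then
\begin{equation}\label{eq:one1}
\Pb\big(N(t)-nt\ge n\varepsilon\ \mbox{for some }t\in(0,1)\big)\le\big(1-c\min\{1,\varepsilon\}\big)e^{-2x^2}.
\end{equation}
If every interval of length $1/x$ contains at most $r$ points of a finite set $T\subset(0,1)$, where $r\ge1$, then
\begin{equation}\label{eq:one2}
\Pb\big(N(t)-nt\ge n\varepsilon\ \mbox{for some }t\in T\big)\le\Big(1-c\min\Big\{1,\sqrt{\frac xr}\Big\}\Big)e^{-2x^2}.
\end{equation}
The same bounds hold for $nt-N(t)$.
\end{theorem}
\textit{Proof:}
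The last statement follows on replacing $U_i$ by $1-U_i$. For $\varepsilon\ge1$ both probabilities vanish. For $\varepsilon<1$ they are $\Pb(\sigma>0)$ and $\Pb(\tau_T>0)$. Fix a small absolute constant $\varepsilon_0\le0.01$. If $\varepsilon\ge\varepsilon_0$, the factor $e^{-4n\varepsilon^4/9}$ in (\ref{eq:main}) proves both bounds.

Let $\varepsilon<\varepsilon_0$. Then $n\ge1/(4\varepsilon_0^2)$ and $n/x=x/\varepsilon^2\ge5000$. By (\ref{eq:p}), $0.485\le p\le0.515$ and $\lambda<0.03$. The interval
$$J=\Big[p+\frac1{20x},\ p+\frac1{10x}\Big]\subset[0.485,\,0.715]$$
contains at least $n/(20x)-1\ge n/(25x)$ points of $\Lambda$.

Let $t=j/n-\varepsilon$ be one of them. Under $\Qb$, the variable $N(t)$ is binomial with success probability $q=(t+\lambda)/(1+\lambda)\in[\frac14,\frac34]$, and
$$0\le j-nq=\frac{n\varepsilon(t-p)}{1-p}\le\frac{\sqrt n}4.$$
The local de Moivre--Laplace theorem, which is uniform in this range, gives $\Qb(N(t)=j)\ge c/\sqrt n$ if $\varepsilon_0$ is small enough. By (\ref{eq:ballot}),
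\begin{equation}\label{eq:local}
\Qb(\sigma=t)\ge\frac{c\varepsilon}{\sqrt n}=\frac{cx}n,\qquad t\in\Lambda\cap J.
\end{equation}
In particular, $\Qb(\sigma\in J)\ge c$. On this event $n\varepsilon^3(\sigma-p)^2/3\ge\varepsilon/1200$. The integrand in (\ref{eq:main}) never exceeds $1$, so Lemma~\ref{lm:main} with $T=\Lambda$ proves (\ref{eq:one1}).

For (\ref{eq:one2}), put $h=1/(100xr)$, and let $M\ge1$ be a large absolute constant. If $nh\le M$, then $\varepsilon^2\ge x/(100Mr)$, and (\ref{eq:one2}) follows from (\ref{eq:one1}). Assume therefore that $nh>M$.

Call $t\in\Lambda\cap J$ \emph{free} if $[t-h,t]$ contains no point of $T$. At most $r$ points of $T$ are relevant to this condition, and each of them excludes at most $nh+1\le2nh$ points of $\Lambda$. Thus at least
$$\frac n{25x}-2rnh=\frac n{50x}$$
points are free. By (\ref{eq:local}), $\Qb(\sigma\mbox{ is free})\ge c$.

Put $T'=T\cup\{p\}$. It is enough to estimate the larger probability $\Pb(\tau_{T'}>0)$. Condition on $\sigma=t$, where $t=j/n-\varepsilon$ is free, and let $s$ be the largest point of $T'$ below $t$. Then $p\le s\le t-h$. Under $\Qb$, the $j$ observations below $t$ are conditionally independent and uniform on $[-\lambda,t]$. Hence $\xi=N(t)-N(s)$ is binomial, with $j$ trials and success probability
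$$w=\frac{t-s}{t+\lambda}\in[h,\tfrac12].$$
Its mean is at most $n(t-s)$, because $\lambda>\varepsilon$. Its variance is at least $nh/5$, because $j\ge0.48n$.

If $M$ is large enough, the Berry--Esseen theorem shows that, with probability at least $1/10$, the variable $\xi$ lies one standard deviation or more below its mean. Since $Y(t)=0$, we then have
$$Y(s)=n(t-s)-\xi\ge\sqrt{nh/5}.$$
The set $T'$ has no point in $(s,t]$, and $Y<0$ to the right of $t$. So in this case $\tau_{T'}=s$.

We have proved that, with $\Qb$-probability at least $c$,
$$\tau_{T'}>0\quad\mbox{and}\quad\varepsilon Y(\tau_{T'})\ge x\sqrt{h/5}=\sqrt{\frac x{500r}}.$$
Lemma~\ref{lm:main} now gives (\ref{eq:one2}).
$\blacksquare$

\subsection{Two-sided inequalities}

\begin{theorem}\label{th:two}
Suppose that $X$ has at most $d$ values and $x=\varepsilon\sqrt n\ge1/2$. Then
\begin{equation}\label{eq:two}
\Pb(D_n\ge\varepsilon)\le\Big(2-c\min\Big\{1,\sqrt{\frac xd}\Big\}-c\,e^{-6x^2}\Big)e^{-2x^2}.
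\end{equation}
Here $d$ may be replaced by any $r\ge1$ such that every interval of length $1/x$ contains at most $r$ points of $T_F$.
\end{theorem}
\textit{Proof:}
It suffices to prove the bound with each of the two negative terms separately, and then to average. The first term comes from adding the two versions of (\ref{eq:one2}).

For the second term, let $A^+$ be the event in (\ref{eq:one1}), and let $A^-$ be its analogue for $nt-N(t)$. Then
\begin{equation}\label{eq:incl}
\Pb(D_n\ge\varepsilon)\le\Pb(A^+)+\Pb(A^-)-\Pb(A^+\cap A^-).
\end{equation}
Fix a small absolute constant $\varepsilon_1$. If $\varepsilon\ge\varepsilon_1e^{-6x^2}$, then (\ref{eq:one1}) is sufficient. Otherwise
\begin{equation}\label{eq:nlarge}
n\ge\frac{e^{12x^2}}{4\varepsilon_1^2},
\end{equation}
and we estimate the intersection.

The formula $\Pb(\max B\ge y)=e^{-2y^2}$ and Kolmogorov's series for $\max|B|$ give, for $y\ge1/2$,
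\begin{equation}\label{eq:both}
\Pb(\max B\ge y,\ \min B\le-y)=2\sum_{j\ge2}(-1)^je^{-2j^2y^2}\in\big[e^{-8y^2},\,2e^{-8y^2}\big].
\end{equation}
By the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}, for $n\ge2$ one can define $N$ and $B$ on the same probability space so that
$$\Pb\Big(\sup_t\Big|\frac{N(t)-nt}{\sqrt n}-B(t)\Big|>\eta\Big)\le\frac1n,\qquad\eta=\frac{C\log n}{\sqrt n}.$$
Therefore $\Pb(A^+\cap A^-)\ge e^{-8(x+\eta)^2}-1/n$.

If $\varepsilon_1$ is small enough, (\ref{eq:nlarge}) implies that $n$ is large and $x^2\le\log n$. Hence $8(x+\eta)^2\le8x^2+\log2$. It also implies $1/n\le e^{-8x^2}/4$. Thus $\Pb(A^+\cap A^-)\ge e^{-8x^2}/4$, and (\ref{eq:incl}) and (\ref{eq:one1}) complete the proof.
$\blacksquare$

\section{Asymptotic lower bounds}\label{sec:asym}

According to (\ref{eq:clt}), we need finite sets on which a Brownian bridge is likely to be seen above the level $x$, given that it crosses this level.

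Let $0=u_0<u_1<\cdots<u_l$ and $\delta_j=u_j-u_{j-1}$. Put
$$T=\Big\{\frac{u_j}{1+u_j}:1\le j\le l\Big\},\qquad
R:=e^{2x^2}\,\Pb\big(\max_{t\in T}B(t)>x\big).$$
By the symmetry of $B$ and (\ref{eq:both}), for $x\ge1/2$,
\begin{equation}\label{eq:twoR}
e^{2x^2}\,\Pb\big(\max_{t\in T}|B(t)|>x\big)\ge2R-2e^{-6x^2}.
\end{equation}
Let $W$ be a standard Brownian motion and $Z(u)=W(u)+x(u-1)$. In this section $\tau$ is the first $u_j$ with $Z(u_j)>0$, and $\tau=\infty$ if there is none.

\begin{lemma}\label{lm:brown}
The following relations are valid:
\begin{gather}
R=\Eb\big[e^{-2xZ(\tau)};\ \tau<\infty\big],\qquad
\Eb[Z(\tau)\mid\tau=u_j]\le\sqrt{\delta_j}+x\delta_j,\label{eq:R}\\
1-R\le\Pb(\tau=\infty)+4x\sum_{j=1}^l\sqrt{\delta_j}\;\Pb(\tau=u_j).\label{eq:loss}
\end{gather}
\end{lemma}
\textit{Proof:}
Represent the bridge as $B(t)=(1-t)W(t/(1-t))$. With $u=t/(1-t)$, the inequality $B(t)>x$ means $W(u)-x(1+u)>0$. Adding the drift $2x$ to $W$ turns the left side into $Z(u)$. The likelihood ratio of the original law with respect to the new one, up to time $u$, is $\exp\{-2x^2-2xZ(u)\}$. This proves the formula for $R$.

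Given $\tau=u_j$ and $Z(u_{j-1})=-b\le0$, the variable $Z(\tau)$ is distributed as $\xi-b$ conditioned on $\xi>b$. Here $\xi$ is normal with mean $x\delta_j$ and variance $\delta_j$. The normal density is log-concave, so $\Eb[\xi-b\mid\xi>b]$ decreases in $b$. At $b=0$ it is at most $x\delta_j+\sqrt{\delta_j}$. This proves (\ref{eq:R}). Finally,
$$\Eb\big[1-e^{-2xZ(\tau)}\mid\tau=u_j\big]\le\min\big\{1,\,2x\sqrt{\delta_j}+2x^2\delta_j\big\}\le4x\sqrt{\delta_j},$$
which gives (\ref{eq:loss}).
$\blacksquare$

\medskip
The crossing typically takes place within a distance of order $1/x$ from $u=1$. Accordingly, we put most of the points there.

\begin{theorem}\label{th:profile}
Suppose that $d\ge2$. Then
\begin{align}
2-a_d(x)&\asymp\sqrt{\frac xd}+e^{-6x^2}&&\mbox{if }\ \tfrac12\le x\le d,\label{eq:prof1}\\
a_d(x)&\asymp\frac dx&&\mbox{if }\ x\ge d.\label{eq:prof2}
\end{align}
Moreover, $2-\alpha_d\le C\big(\sqrt{x/d}+e^{-6x^2}\big)$ for every $x\ge1/2$.
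\end{theorem}
\textit{Proof:}
The lower estimate in (\ref{eq:prof1}) is Theorem~\ref{th:two}. The upper estimate and the last statement are trivial if $d<10x$. Let $d\ge10x$, and put $m=\lfloor d/2\rfloor\ge x+1$. Consider the $2m-1\le d-1$ numbers
$$y_i=\frac i{m-|i|},\qquad|i|<m.$$
Since $1+|y_i|=m/(m-|i|)$, two neighbouring numbers satisfy
\begin{equation}\label{eq:gaps}
|y_{i\pm1}-y_i|=\frac{(1+|y_i|)(1+|y_{i\pm1}|)}m\le\frac{2(1+|y_i|)^2}m.
\end{equation}
As $u_1,\ldots,u_l$ take those of the points $1+y_i/x$ which are positive. At least one point is discarded, because $y_{1-m}=1-m\le-x$. So (\ref{eq:gaps}) controls the first gap as well, and for all $j$
$$\delta_j\le\frac{2(1+x|u_j-1|)^2}{mx}.$$
By (\ref{eq:loss}),
\begin{equation}\label{eq:loss2}
1-R\le\Pb(\tau=\infty)+4\sqrt{\frac{2x}m}\;\Eb\big[1+x|\tau-1|;\ \tau<\infty\big].
\end{equation}

If $\tau<1$, then $x(1-\tau)<W(\tau)\le\max_{[0,1]}W$, and the last variable has mean less than $1$. For $i\ge0$, using $x\ge1/2$, we have
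$$\Pb(\tau>1+y_i/x)\le\Pb\big(Z(1+y_i/x)\le0\big)
\le\exp\Big\{-\frac{y_i^2}{2+4y_i}\Big\}\le\frac C{(1+y_i)^2}.$$
Hence $\Pb(\tau=\infty)\le C/m^2$. Together with (\ref{eq:gaps}), the same estimate gives
$$\Eb\big[x(\tau-1);\ 1<\tau<\infty\big]\le\sum_{i=0}^{m-2}(y_{i+1}-y_i)\,\Pb(\tau>1+y_i/x)\le C.$$
Thus (\ref{eq:loss2}) yields $1-R\le C\sqrt{x/d}$. By (\ref{eq:twoR}) and (\ref{eq:clt}), this proves (\ref{eq:prof1}) and the statement about $\alpha_d$.

Now let $x\ge d\ge2$. For the upper estimate in (\ref{eq:prof2}) we may assume $\varepsilon=x/\sqrt n<1$. By Lemma~\ref{lm:binom}, each of the events $\pm(N(t)-nt)\ge n\varepsilon$, $t\in T_F$, has probability at most
$$1-\Phi\Big(2x-\frac2{\sqrt n}\Big)\le\frac{e^{4-2x^2}}x.$$
There are fewer than $2d$ such events, so $a_d(x)\le Cd/x$.

For the lower estimate, take $u_j=1+(j-1)/x^2$, $j=1,\ldots,d-1$. Since $Z(1)$ is standard normal, the event $\tau=u_1$ contributes at least $c/x$ to $R$. For $j\ge2$, (\ref{eq:R}) and Jensen's inequality give $\Eb[e^{-2xZ(\tau)}\mid\tau=u_j]\ge e^{-4}$. Furthermore,
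$$\Pb(u_1<\tau<\infty)\ge\Pb\Big(-\frac{d-2}x<W(1)\le0,\ W(u_{d-1})\ge W(1)\Big)\ge\frac{c(d-2)}x.$$
Therefore $a_d(x)\ge R\ge cd/x$.
$\blacksquare$

\subsection{Order of the optimal linear coefficient}

\begin{corollary}\label{cor:rate}
For all $d\ge2$,
$$c\,\frac{(\log d)^{1/4}}{\sqrt d}\le2-\bar\alpha_d\le2-\alpha_d\le C\,\frac{(\log d)^{1/4}}{\sqrt d}.$$
\end{corollary}
\textit{Proof:}
For the last inequality, take $x=\sqrt{\log d}$ in Theorem~\ref{th:profile}.

For the first inequality, note that $a_d(x)\le\sqrt e<2$ if $x<1/2$. If $x\ge1/2$, use Theorem~\ref{th:two}. When $24x^2\le\log d$, we have $e^{-6x^2}\ge d^{-1/4}$. Otherwise $\sqrt{x/d}\ge c(\log d)^{1/4}/\sqrt d$. In each case $2-a_d(x)\ge c(\log d)^{1/4}/\sqrt d$.
$\blacksquare$

\subsection{Equally likely values}

The laws constructed above have their smallest atoms near the median. The next statement shows that unequal probabilities are necessary.

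\begin{proposition}\label{pr:unif}
Let $X$ be uniform on $d\ge2$ values, and let $\tilde\alpha_d$ be the smallest coefficient for which (\ref{eq:dkw}) holds for this $X$ and all $n$ and $\varepsilon$. Then
$$2-\tilde\alpha_d\asymp\sqrt{\frac{\log d}d}.$$
The same is true if $n$ and $\varepsilon$ are restricted to the lattice case.
\end{proposition}
\textit{Proof:}
Theorem~\ref{th:two} applies with $r=1+d/x$. For $x\ge1/2$ it gives
$$2-e^{2x^2}\,\Pb(D_n\ge\varepsilon)\ge c\min\{1,\,x/\sqrt d\}+c\,e^{-6x^2}.$$
The case distinction of Corollary~\ref{cor:rate} proves the lower estimate.

For the upper estimate, apply Lemma~\ref{lm:brown} with $u_j=j/(d-j)$, $j=1,\ldots,d-1$. Here
$$\delta_j=\frac{(1+u_{j-1})(1+u_j)}d\le\frac{2(1+u_{j-1})^2}d.$$
The normal tail bound gives $\Pb(\tau>u_j)\le\Pb(Z(u_j)\le0)\le C(1+u_j)^{-2}$, uniformly in $x\ge1/2$. Hence $\Pb(\tau=\infty)\le C/d^2$ and
$$\Eb[\tau;\ \tau<\infty]\le\sum_{j=1}^{d-1}\delta_j\,\Pb(\tau>u_{j-1})\le C.$$
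Since $\sqrt{\delta_j}\le(1+u_j)/\sqrt d$, (\ref{eq:loss}) gives $1-R\le Cx/\sqrt d$. Take $x=\sqrt{\log d}$ in (\ref{eq:twoR}), and pass to the limit as in (\ref{eq:clt}), with $n$ running through the multiples of $d$.
$\blacksquare$

\section{Concluding remarks}

In the lattice case, the coefficient $\alpha=1$ of the Bernoulli problem remains valid for a third value and fails for a fourth. The reason is one of dimension: $e^{-z^2/2}$ is the Gaussian probability outside a disc of radius $z$ in the plane, and three frequencies have two degrees of freedom.

For large $d$, two effects keep the coefficient below $2$. At a low level $x$, the empirical process often crosses both boundaries, which costs $e^{-6x^2}$. At a high level, its excursions are short and may fall between the points of $T_F$, which costs at least $c\min\{1,\sqrt{x/d}\}$. The balance of these effects produces the factor $(\log d)^{1/4}$.

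The absolute constants in Sections~\ref{sec:general} and \ref{sec:asym} have not been evaluated. We have not determined the exact value of $\alpha_d$ for any $d\ge4$, nor whether $(2-\alpha_d)\sqrt d\,(\log d)^{-1/4}$ has a limit.

\end{document}
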